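# Sharp Exponents for Spectrum-Based Bounds on the Average Regret in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Feder, Urbanke and Fogel bound the log-loss regret of the Bayesian mixture by about $k/n$ when the Fisher Information Matrix (FIM) has only $k$ appreciable eigenvalues. Their derivation uses Laplace's approximation. We determine what the spectrum guarantees when this approximation is replaced by derivative bounds and the number of parameters is unrestricted.

Our setting is realizable Gaussian regression, with the regret averaged over a prior that is uniform on a cube or Gaussian. Suppose that the first $s\ge2$ parameter derivatives of the regression function have bounded mean-square Hilbert–Schmidt norm, and that the FIM eigenvalues after the $k$-th have expected sum at most $\tau$. For $k\le n$ and $\tau\le1$, we show that the largest possible regret is
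$$(k/n)^{s/(s+1)}+\tau,$$
up to constants depending on $s$ and a factor $\log^2(en/k)$ on the first term. The lower bound holds for every learner, even when the FIM has rank at most $k$ at every parameter. Thus no fixed order of smoothness gives the rate $k/n$.

For architectures that are polynomial in their parameters, with a Gaussian prior, the spectral picture is correct: the average cumulative regret is comparable to the expected regularized log-determinant of the empirical FIM, with constants depending only on the degree.

## 1 Introduction

The framework of Feder, Urbanke and Fogel [1] measures the complexity of a model by the *prior mass* of the models that predict almost as it does. This mass is hard to compute, so [1] estimates it from the *spectrum of the FIM*. If only $k$ eigenvalues are appreciable, the estimate gives a supervised regret of order $k/n$ and an online regret of order $(k\log n)/n$. Going beyond Laplace's approximation and obtaining sample-based bounds are both left open there.

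The difficulty is that the spectrum counts the important directions at each parameter, but does not record how they turn as the parameter moves. With many parameters, a few directions at each point can add up to a great many distinguishable models. Derivative bounds limit the turning, and it is natural to ask how much they help.

We answer this question for realizable Gaussian regression, with the regret averaged over a uniform or Gaussian prior. If $s\ge2$ derivatives are bounded in Hilbert–Schmidt norm and the FIM has rank at most $k$, the worst-case regret is $(k/n)^{s/(s+1)}$ up to logarithmic factors. Two derivatives give the exponent $2/3$, and three give $3/4$. The hard examples are built from softmax layers. The matching upper bound applies to every architecture satisfying the assumptions and does not involve the number of parameters.

The upper bound has two ingredients. First, for *polynomial* maps of a Gaussian vector, mutual information is comparable to the expected Fisher log-determinant in every dimension. This controls small neighborhoods, where a smooth architecture is nearly polynomial. Second, a *local-to-global inequality*, proved by optimal transport, passes from small neighborhoods to the whole prior without losing in the exponent.

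Sections 3–5 state the results, and Section 6 compares them with earlier work. The proofs are in the appendices.

## 2 Setup, Mixtures, and Average Regret

An *architecture* is a family of functions $f_\theta:\mathcal X\to\mathbb R^q$ with $d$ real parameters, together with an input law $P_X$. It defines the model class
$$P_\theta(y\mid x)=\mathcal N(f_\theta(x),\mathrm{Id}).$$
The prior $w$ is either uniform on $\Theta=[-1,1]^d$ or standard Gaussian on $\Theta=\mathbb R^d$. Given $\theta$, the samples $z_t=(x_t,y_t)$ are i.i.d. with law $P_XP_\theta$. Logarithms are natural.

The *supervised regret* of a learner $Q$ with $n$ training samples is
$$\mathcal R_n(Q,\theta)=\mathbb E\,D_{\rm KL}\big(P_\theta(\cdot\mid x)\,\|\,Q(\cdot\mid x;z^n)\big).$$
Its *online regret* is $\frac1n\sum_{t=0}^{n-1}\mathcal R_t(Q,\theta)$. The Bayesian mixture minimizes the prior average of both. The minimal values are
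$$\bar{\mathcal R}_n=I(\theta;z_{n+1}\mid z^n),\qquad \bar{\mathcal R}^o_n=\frac1n I(\theta;z^n).$$
By exchangeability, and because conditioning reduces entropy, $\bar{\mathcal R}_n$ is nonincreasing in $n$. In particular, $\bar{\mathcal R}_n\le\bar{\mathcal R}_n^o$.

Derivatives of $f$ are taken in $\theta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Hilbert–Schmidt norm of a matrix or tensor. The FIM is
$$\mathcal J(\theta)=\mathbb E_x\big[\nabla f_\theta(x)^\top\nabla f_\theta(x)\big],$$
with eigenvalues $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\cdots$.

**The class of architectures.** For integers $s,k\ge1$ and $\tau\ge0$, let $\mathcal A(s,k,\tau)$ consist of the architectures that are $C^s$ in $\theta$ and satisfy
$$\sum_{j=1}^s\mathbb E_{\theta\sim w}\mathbb E_x\|\nabla^jf_\theta(x)\|^2\le1, \tag{1}$$
$$\mathbb E_{\theta\sim w}\sum_{i>k}\lambda_i(\theta)\le\tau. \tag{2}$$
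There is no restriction on $d$, $q$ or $P_X$.

Condition (2) is an averaged form of the spectral hypothesis of [1, Theorem 1]. The cube has radius $R=\sqrt d$. If that hypothesis, $\lambda_{k+1}\le\alpha/(2R^2)$, holds throughout the cube, then (2) holds with $\tau=\alpha/2$.

Condition (1) is compatible with over-parameterization. Consider $m^{-1/2}\sum_{i\le m}a_i\sigma(\langle u_i,x\rangle)$, where $|x|\le1$ and $\sigma,\sigma',\dots,\sigma^{(s)}$ are bounded. Different neurons occupy disjoint blocks of each derivative tensor, so the left side of (1) is bounded independently of the width.

## 3 Lower Bounds for Degenerate Spectra

**Theorem 1.** *For every integer $s\ge1$ there is $c_s>0$ with the following property. For either prior, all $1\le k\le n$ and all $\tau\in[0,1]$, some architecture in $\mathcal A(s,k,\tau)$ satisfies, for every learner $Q$,*
$$\mathbb E_{\theta\sim w}\mathcal R_n(Q,\theta)\ \ge\ c_s\left[\left(\frac kn\right)^{s/(s+1)}+\tau\right].$$
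*It has a finite input set and a scalar output with $|f_\theta|\le1$. It is $C^\infty$ in $\theta$, and (1) and (2) hold at every $\theta$ without averaging. For $\tau=0$, its FIM has rank at most $k$ everywhere and $d=O\big(k(n/k)^{1/(s+1)}\big)$.*

The proof is in Appendix A. Its building block is a softmax layer with $2^m$ fixed keys, whose query is the parameter. The block outputs a multiple of one codeword, that of the key holding a majority of the weight, and outputs zero if there is no such key. Its Jacobian therefore has rank at most one. Identifying the codeword nevertheless takes order $m$ nats. The derivative bounds permit $k$ blocks with $m^{s+1}$ of order $n/k$.

**Consequences for the bounds of [1].** Theorem 1 of [1] assumes Laplace's approximation explicitly, so our examples do not contradict it. They show that bounds on a fixed number of derivatives cannot replace that assumption.

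Theorem 2 of [1], the online bound, is stated without such an assumption, and its proof discards the higher-order terms of the divergence. Take $k=1$ and $\tau=0$ above, and regard the pairs $z_t$ as symbols. That bound would give $O((\log n)/n)$ at every parameter, whereas the average is at least $c_sn^{-s/(s+1)}$. It therefore needs an additional hypothesis. The prior-mass bounds of [1] are unaffected. What fails is the estimate of this mass by an ellipsoid.

We average over the prior because the spectrum gives no decaying, dimension-free bound that holds at every parameter.

**Proposition 2.** *For all $s,n\ge1$ there is an architecture on a cube that satisfies (1) at every $\theta$, has $\operatorname{rank}\mathcal J(\theta)\le1$ at every $\theta$, and has $\sup_\theta\mathcal R_n(Q,\theta)\ge c_s$ for every learner $Q$.*

## 4 Regret Bounds without Laplace's Approximation

**Theorem 3.** *For every integer $s\ge2$ there is $C_s<\infty$ such that, for either prior, all $1\le k\le n$, and every architecture in $\mathcal A(s,k,\tau)$,*
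$$\bar{\mathcal R}_n\le\bar{\mathcal R}^o_n\le C_s\left[\left(\frac kn\right)^{s/(s+1)}\log^2\frac{en}{k}+\tau\right].$$

The proof is in Appendix D. The mixture does not need to know $s$, $k$ or $\tau$. If the right side of (1) is $B\ge1$ instead of $1$, the first term grows by a factor of at most $B$, by (F2) in Appendix B.

Theorems 1 and 3 together identify the exponent $s/(s+1)$ for both the supervised and the online regret. Compared with the bound $k/(2n)+\alpha$ of [1], the additive term for the small eigenvalues survives up to a constant. The term for the large eigenvalues acquires an exponent set by the smoothness.

## 5 The Role of Polynomial Structure

Many layered architectures are polynomial in their parameters. Examples are deep linear networks, networks with polynomial activations, and linear attention, with or without shared weights. Let
$$\widehat{\mathcal J}_n(\theta)=\sum_{t=1}^n\nabla f_\theta(x_t)^\top\nabla f_\theta(x_t)$$
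be the FIM of the sample.

**Theorem 4.** *Let the prior be standard Gaussian, and let $f_\theta(x)$ be a polynomial in $\theta$ of degree at most $r$ for every $x$. Then, for every $n\ge1$,*
$$\frac{1}{C_r\,n}\,\mathbb E\log\det\big(\mathrm{Id}+\widehat{\mathcal J}_n(\theta)\big)\ \le\ \bar{\mathcal R}_n^o\ \le\ \frac{C_r}{n}\,\mathbb E\log\det\big(\mathrm{Id}+\widehat{\mathcal J}_n(\theta)\big).$$
*The expectation is over $\theta\sim w$ and $x^n$, and $C_r$ depends only on $r$.*

The proof is in Appendix C. It needs no identifiability, no bound on the coefficients, and no relation between $n$ and $d$. The log-determinant depends only on the inputs and a random draw of the parameters.

No such comparison holds uniformly over smooth architectures. In the examples of Theorem 1 with $\tau=0$, the log-determinant is at most $k\log(1+n/k)$.

## 6 Contributions and Relation to Earlier Work

**Main contributions.** All three concern prior-averaged regret in realizable Gaussian regression.

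1. **A limit on spectrum-based bounds.** Rank at most $k$ everywhere and $s$ bounded derivatives allow regret of order $(k/n)^{s/(s+1)}$ for every learner.
2. **A matching dimension-free bound.** Under (1) and (2) with $s\ge2$, the mixture attains this exponent, plus a constant multiple of $\tau$.
3. **A two-sided, sample-based formula.** For polynomial architectures with a Gaussian prior, the empirical spectrum determines the online regret up to a factor depending on the degree.

**Relation to earlier work.**

*Asymptotic and local formulas.* Clarke and Barron [2] obtain the log-determinant asymptotics for regular models, and Watanabe [3] treats singular analytic models. Both fix the model as $n$ grows, whereas our constants are uniform over architectures. For linear Gaussian models the log-determinant formula is exact, and Banerjee [4] studies its growth. Miani [5] derives PAC-Bayes bounds involving the Fisher log-determinant, up to second-order terms.

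*Finite-sample information inequalities.* Efroimovich's inequality [6] uses the prior average of the FIM, which can have full rank even when every $\mathcal J(\theta)$ has rank one. The bounds of Aras, Lee, Pananjady and Courtade [7] use its trace, and under (1) they guarantee no decay when $d\ge n$. Górecki et al. [8] treat a scalar parameter. The recent preprint [9] proves a Gaussian isoperimetric comparison involving the nuclear norm of the derivative of a map. By Theorem 1 with $s=1$, rank and trace bounds on the FIM alone cannot give a rate below $\sqrt{k/n}$. Theorem 3 improves on this exponent for every $s\ge2$.

*Rank and entropy.* Yomdin's quantitative Sard theorem [10] bounds the covering numbers of low-rank images of $C^s$ maps, with an exponent that grows with $d$. Theorem 3 can be read as a dimension-free, average-case counterpart. Dvir, Gabizon and Wigderson [11] relate exact Jacobian rank to the entropy of polynomial sources over large finite fields. Theorem 4 is a real, noise-tolerant analogue.

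*Borrowed tools.* Our lower bound uses exponential clocks, as in [12], and an inequality of Haussler and Opper [13]. The use of many cells with small boundary is related to the spherical cubes of [14]. Appendix C discretizes the Maurey–Pisier rotation [15]. Appendix D uses Talagrand's transport inequality [16] and chaining of mutual information in the spirit of [17]. It also uses the comparison of Wasserstein and Zolotarev distances due to Rio and, in all dimensions, to Bołbotowski and Bouchitté [18]. We rederive that comparison from Minty's parametrization [19], because we also need a gradient estimate.

**Scope and limitations.** We do not treat the agnostic case, and we do not know whether the logarithmic factor in Theorem 3 is needed. The constants $C_s$ and $C_r$ are not optimized. The hard architectures depend on $n$ and $k$, and each block contains exponentially many fixed keys. They limit what can be deduced from spectra and smoothness, but do not show that standard networks attain the lower bound.

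## A Lower Bounds – Details

### A.1 From Separated Outputs to Regret

For $H:\Theta\to[-1,1]^M$ and independent draws $\theta,\theta'$ from the prior, put
$$\mathcal C(H)=-\mathbb E_\theta\log\mathbb E_{\theta'}e^{-|H(\theta)-H(\theta')|^2/16}.$$
This quantity adds when maps of independent parameter blocks are concatenated.

**Lemma 5.** *Take any prior, and suppose that $\mathcal C(H)\ge c_0M$ with $c_0>0$. Let $K\ge1/c_0$ be an integer with $N:=Kn\ge M$. Let $x$ be uniform on $\{1,\dots,M\}$, and set*
$$f_\theta(x)=\sqrt{M/N}\,H_x(\theta).$$
*Then $|f_\theta|\le1$, $\mathcal J=N^{-1}\nabla H^\top\nabla H$, and $\bar{\mathcal R}_n\ge c_0M/(2Kn)$.*

*Proof.* The first two claims are immediate. Comparing with the model $f=0$ gives
$$I(\theta;z^n)\le\frac n2\,\mathbb Ef_\theta(x)^2\le\frac M{2K}\le\frac{c_0M}2.$$

The Haussler–Opper inequality [13] states that
$$I(\theta;z^N)\ge-\mathbb E_\theta\log\mathbb E_{\theta'}\int\sqrt{p_\theta p_{\theta'}},$$
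where $p_\theta$ is the density of $z^N$. To verify it, put $\bar p=\mathbb Ep_{\theta'}$ and $g=\mathbb E\sqrt{p_{\theta'}}$, and write
$$\log\frac{p_\theta}{\bar p}=-\log\frac g{\sqrt{p_\theta}}-\log\frac{\bar p}{g\sqrt{p_\theta}}.$$
Apply Jensen's inequality to the first term given $\theta$, and to the second term jointly. The last ratio has mean one.

Since $e^{-t}\le1-t/2$ on $[0,1/2]$,
$$\int\sqrt{p_\theta p_{\theta'}}=\Big(\mathbb E_xe^{-(f_\theta(x)-f_{\theta'}(x))^2/8}\Big)^N\le e^{-|H(\theta)-H(\theta')|^2/16}.$$
Hence $I(\theta;z^N)\ge c_0M$. By monotonicity of the regret,
$$N\bar{\mathcal R}_n\ge\sum_{t=n}^{N-1}\bar{\mathcal R}_t=I(\theta;z^N)-I(\theta;z^n)\ge c_0M/2.\qquad\square$$

### A.2 A Softmax Block of Rank One

Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. We use the Gilbert–Varshamov bound in the following form: $\{\pm1\}^p$ contains at least $e^{p/8}$ points at pairwise Hamming distance at least $p/4$.

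**Lemma 6.** *There are universal constants $m_0\ge1$ and $c>0$ such that, for either prior on $m\ge m_0$ parameters, some $C^\infty$ map $H:\mathbb R^m\to[-1,1]^{8m}$ satisfies:*

1. *$\operatorname{rank}\nabla H\le1$ everywhere;*
2. *$\|\nabla^jH_x\|^2\le C_jm^j$ everywhere, for every coordinate $x$ and every $j\ge1$, where $C_j$ depends only on $j$;*
3. *$\mathcal C(H)\ge cm$.*

*Proof.* Assign to the keys $b\in\{\pm1\}^m$ codewords $v_b\in\{\pm1\}^{8m}$ at pairwise Hamming distance at least $2m$. For biases $g_b$ chosen below, define
$$\pi_b(\theta)=\frac{e^{31(\langle b,\theta\rangle+g_b)}}{\sum_{b'}e^{31(\langle b',\theta\rangle+g_{b'})}},\qquad H(\theta)=\sum_b\psi(\pi_b(\theta))\,v_b.$$

*Rank and derivatives.* The cells $D_b=\{\pi_b>1/2\}$ are disjoint. Outside $D_b$, the term indexed by $b$ vanishes together with all its derivatives. Thus $H$ takes values in $[-1,1]^{8m}$, and claim 1 holds.

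The $j$-th derivative of the logarithm of the denominator is $31^j$ times the $j$-th cumulant tensor of a key drawn from $\pi$. Keys have length $\sqrt m$, so the moment–cumulant formula gives $\|\nabla^j\log\pi_b\|\le C_j'm^{j/2}$. The function $t\mapsto\psi(e^t)$ has bounded derivatives of every order. Claim 2 now follows from the chain rule, for any biases.

*Choice of biases.* Let $g_b=-\log E_b$, where the $E_b$ are independent unit exponentials. Fix $\theta$, and let $\omega_b\propto e^{\langle b,\theta\rangle}$ be normalized to sum to one. Then $T_b=E_b/\omega_b$ is exponential with rate $\omega_b$, and $\pi_b\propto T_b^{-31}$.

The index $A=\arg\min_bT_b$ has law $\omega$, and $T=T_A$ is a unit exponential. Given $(A,T)$, each other difference $T_b-T$ is exponential with rate $\omega_b$. Therefore
$$\mathbb E\Big[\frac1{\pi_A}-1\,\Big|\,A,T\Big]\le\sum_b\omega_b\int_0^\infty(1+y/T)^{-31}\,dy=\frac T{30}.$$
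Markov's inequality gives $\Pr(\pi_A<3/4)\le1/10$.

Now draw $\theta\sim w$ as well. The products $A_i\theta_i$ are i.i.d., with mean $\mu=\mathbb E[\theta_1\tanh\theta_1]\in(0,1)$ and second moment at most one. For large $m$, Chebyshev's inequality gives $\Pr(\langle A,\theta\rangle<\mu m/2)\le1/10$. We may thus fix the biases so that, with prior probability at least $0.8$, some key $b$ satisfies
$$\pi_b(\theta)\ge3/4\quad\text{and}\quad\langle b,\theta\rangle\ge\mu m/2. \tag{3}$$

*Most cells are small.* Put $\beta=\mu^2/16$, and call $b$ *heavy* if $w(D_b)>e^{-\beta m}$. There are at most $e^{\beta m}$ heavy keys. Both priors have 1-subgaussian coordinates, so each fixed key has
$$w\big(\langle b,\theta\rangle\ge\mu m/2\big)\le e^{-2\beta m}.$$
Choose $m_0$ so that also $e^{-\beta m_0}\le1/10$. Then, with prior probability at least $0.7$, (3) holds for a key $b$ that is not heavy.

For such $\theta$ we have $H(\theta)=v_b$. If $\theta'\notin D_b$, then $H(\theta')=tv_{b'}$ for some $b'\ne b$ and $t\in[0,1]$. Since $\langle v_b,v_{b'}\rangle\le4m$,
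$$|H(\theta)-H(\theta')|^2\ge8m(1-t+t^2)\ge6m.$$
The inner expectation in $\mathcal C(H)$ is therefore at most $e^{-\beta m}+e^{-3m/8}\le e^{-\beta m/2}$. For every other $\theta$ it is at most one. Hence $\mathcal C(H)\ge0.35\,\beta m$. $\square$

### A.3 Proof of Theorem 1

Let $m=\lceil m_0(n/k)^{1/(s+1)}\rceil$, and concatenate $k$ copies of the block on disjoint parameters. Then $d=km$ and $M=8km$. The Jacobian has rank at most $k$, and $\mathcal C(H)\ge cM/8$.

For $1\le j\le s$, the architecture of Lemma 5 satisfies
$$\|\nabla^jf_\theta(x)\|^2\le\frac{8C_j\,km^{j+1}}{Kn}\le\frac{8C_j(2m_0)^{s+1}}K.$$
Also $M\le16m_0n$. A large enough $K$, depending only on $s$, thus ensures both (1) at every point and the hypotheses of Lemma 5. We obtain
$$\bar{\mathcal R}_n\ge \frac{c\,km}{2Kn}\ge c_s(k/n)^{s/(s+1)}.$$
This proves the theorem when $\tau\le(k/n)^{s/(s+1)}$.

Otherwise $n\tau\ge1$. Take $M=d=\lceil n\tau\rceil\le2n\tau$ and $H_x(\theta)=\sin\theta_x$. By additivity, $\mathcal C(H)=c'M$, where $c'>0$ depends only on which prior is used. For every $j\ge1$,
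$$\|\nabla^jf_\theta(x)\|^2\le2\tau/K,\qquad \operatorname{tr}\mathcal J(\theta)\le2\tau/K.$$
For $K$ large in terms of $s$, (1) and (2) hold everywhere, and Lemma 5 gives $\bar{\mathcal R}_n\ge c_s\tau$. $\square$

### A.4 Proof of Proposition 2

Let $d=32n$. Choose $\mathcal K\subset\{\pm1\}^d$ of size at least $e^{d/8}$, with pairwise Hamming distances at least $d/4$. On the cube, define
$$H(\theta)=\sum_{b\in\mathcal K}\psi\big(2\langle b,\theta\rangle/d-1\big)\,b.$$
A term vanishes with all its derivatives unless $\langle b,\theta\rangle>3d/4$. Two distinct keys cannot both satisfy this, because $\sum_i|b_i+b_i'|\le3d/2$. Thus $\nabla H$ has rank at most one, and $\|\nabla^jH_x\|$ is bounded in terms of $j$ alone.

Since $H(b)=b$ on $\mathcal K$, the uniform prior on $\mathcal K$ gives
$$\mathcal C(H)\ge-\log(e^{-d/8}+e^{-d/16})\ge d/32.$$
Apply Lemma 5 with this prior and with $K$ large in terms of $s$. Every learner has average regret at least $c_s$ over $\mathcal K$, and hence at some point of $\mathcal K$. $\square$

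## B The Gaussian Channel – Details

For a square-integrable random vector $X$, write $\mathsf I(X)=I(X;X+Z)$, where $Z$ is an independent standard Gaussian. For a map $F$ and a standard Gaussian $\xi$, write
$$\mathsf I(F)=\mathsf I(F(\xi)),\qquad\mathsf D(F)=\tfrac12\,\mathbb E\log\det\big(\mathrm{Id}+\nabla F(\xi)^\top\nabla F(\xi)\big).$$
We need four standard facts.

**(F1) Variance bound.** We have $\mathsf I(X)\le\frac12\mathbb E|X-\mathbb EX|^2$ and $\mathsf D(F)\le\frac12\mathbb E\|\nabla F\|^2$.

**(F2) Scaling.** By [20], the derivative of $\rho\mapsto\mathsf I(\sqrt\rho X)$ is half the minimum mean-square error of estimating $X$ from $\sqrt\rho X+Z$. This error is nonincreasing in $\rho$. Hence $\mathsf I(\sqrt\rho X)$ is nondecreasing, $\mathsf I(cX)\le\max(1,c^2)\,\mathsf I(X)$, and
$$\mathbb E\big|X-\mathbb E[X\mid\sqrt\rho X+Z]\big|^2\le\frac2\rho\,\mathsf I(\sqrt\rho X).$$

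**(F3) Sums.** For arbitrarily dependent $X_1,\dots,X_M$,
$$\mathsf I\Big(\sum_jc_jX_j\Big)\le M\sum_j\max(1,c_j^2)\,\mathsf I(X_j).$$
To see this, observe each $c_jX_j$ with independent noise of variance $1/M$. The sum of these observations has unit noise. Data processing, subadditivity for a memoryless channel, and (F2) give the bound.

The same inequality holds for $\mathsf D$ and sums of maps. Apply it at each point to the Jacobians, using $\frac12\log\det(\mathrm{Id}+A^\top A)=\mathsf I(A\xi)$ for a fixed matrix $A$.

**(F4) Independent blocks.** If $\xi=(\xi_1,\dots,\xi_M)$ has independent blocks, then for any $Y$ and each $i$,
$$I(\xi_i;Y\mid\xi_{-i})\le I(\xi;Y)\le\sum_jI(\xi_j;Y\mid\xi_{-j}).$$
Both inequalities follow from the chain rule. The second also uses $I(\xi_j;Y\mid\xi_{<j})\le I(\xi_j;Y\mid\xi_{-j})$, which holds by independence.

## C Polynomial Structure – Details

**Lemma 7.** *Every polynomial map $P:\mathbb R^d\to\mathbb R^p$ of degree at most $r$ satisfies*
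$$C_r^{-1}\mathsf D(P)\le\mathsf I(P)\le C_r\mathsf D(P),$$
*where $C_r$ depends only on $r$.*

Theorem 4 follows by applying the lemma to $P(\theta)=(f_\theta(x_t))_{t\le n}$ and averaging over the inputs.

*Proof.* In this proof, $C$ denotes constants depending only on $r$. Let $\xi,\xi'$ be independent standard Gaussians, and set
$$\xi_\phi=\xi\cos\phi+\xi'\sin\phi,\qquad\xi'_\phi=-\xi\sin\phi+\xi'\cos\phi.$$
Each pair $(\xi_\phi,\xi'_\phi)$ has the law of $(\xi,\xi')$. Define $\dot P(\xi,\xi')=\nabla P(\xi)\xi'$. The function $\phi\mapsto P(\xi_\phi)$ and its derivative $\dot P(\xi_\phi,\xi'_\phi)$ are trigonometric polynomials of degree at most $r$.

Such a polynomial is determined linearly by its values at the $2r+1$ nodes $\phi_j=2\pi j/(2r+1)$. So are its integral over $[0,\pi/2]$ and its derivative at zero. There are therefore numbers $a_j,b_j$, depending only on $r$, with
$$P(\xi)-P(\xi')=\sum_ja_j\dot P(\xi_{\phi_j},\xi'_{\phi_j}),\qquad\dot P(\xi,\xi')=\sum_jb_jP(\xi_{\phi_j}). \tag{4}$$

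By (F4), $\mathsf I(P)\le\mathsf I(P(\xi)-P(\xi'))$. By rotation invariance, the map $(\xi,\xi')\mapsto P(\xi_\phi)$ has the same values of $\mathsf I$ and $\mathsf D$ as $P$. Applying (F3) to (4) yields
$$\mathsf I(P)\le C\,\mathsf I(\dot P),\qquad\mathsf I(\dot P)\le C\,\mathsf I(P),\qquad\mathsf D(\dot P)\le C\,\mathsf D(P). \tag{5}$$

Let $Y=\dot P(\xi,\xi')+Z$. Given $\xi$, this is a linear Gaussian channel, so $I(\xi';Y\mid\xi)=\mathsf D(P)$. By (F4) and (5),
$$\mathsf D(P)\le\mathsf I(\dot P)\le C\,\mathsf I(P).$$

We prove the other inequality by induction on $r$. The case $r=0$ is trivial. For fixed $\xi'$, the map $\dot P(\cdot,\xi')$ has degree at most $r-1$. Thus (F4) and the induction hypothesis give
$$\begin{aligned}\mathsf I(\dot P)&\le I(\xi';Y\mid\xi)+I(\xi;Y\mid\xi')\\&\le\mathsf D(P)+C_{r-1}\,\mathbb E_{\xi'}\mathsf D\big(\dot P(\cdot,\xi')\big)\\&\le\mathsf D(P)+C_{r-1}\mathsf D(\dot P).\end{aligned}$$
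The last step holds because deleting columns of $A$ cannot increase $\det(\mathrm{Id}+AA^\top)$. The first and third inequalities of (5) complete the induction. $\square$

## D Regret Bounds – Details

In this appendix, $C$ denotes constants depending at most on $s$.

### D.1 Local Information

Let $F$ be square-integrable under the standard Gaussian law, and let $U,G,Z$ be independent standard Gaussians. For $0<t\le1$ and $\rho>0$, define
$$\mathsf L(t,\rho)=I\Big(G;\ \sqrt\rho\,F\big(\sqrt{1-t}\,U+\sqrt t\,G\big)+Z\ \Big|\ U\Big).$$
This is the information at signal-to-noise ratio $\rho$ when the parameter is already known up to variance $t$. In particular, $\mathsf L(1,1)=\mathsf I(F)$.

Write $G=M^{-1/2}(G_1+\dots+G_M)$ with independent standard Gaussians $G_i$. Then (F4) gives
$$\mathsf L(t,\rho)\le M\,\mathsf L(t/M,\rho)\qquad\text{for every integer }M\ge1. \tag{6}$$

**Lemma 8.** *If $F$ is $C^s$ with square-integrable derivatives up to order $s$, then*
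$$\mathsf L(t,\rho)\le C\Big[\mathsf D(\sqrt{\rho t}\,F)+\rho t^s\,\mathbb E\|\nabla^sF\|^2\Big].$$

*Proof.* Fix $U$, and let $F_U(G)=\sqrt\rho\,F(\sqrt{1-t}\,U+\sqrt t\,G)$. Write $F_U=P_U+E_U$, where $P_U$ is the Hermite expansion of $F_U$ up to degree $s-1$.

A map $g$ with Hermite components $g_l$ satisfies
$$\mathbb E\|\nabla^jg\|^2=\sum_l l(l-1)\cdots(l-j+1)\,\mathbb E|g_l|^2.$$
Since $E_U$ contains only degrees $l\ge s$, it follows that
$$\mathbb E_G|E_U|^2\le\mathbb E_G\|\nabla E_U\|^2\le\delta_U:=\mathbb E_G\|\nabla^sF_U\|^2.$$
By (F1) and (F3),
$$\mathsf I(F_U)\le2\,\mathsf I(P_U)+\delta_U,\qquad\mathsf D(P_U)\le2\,\mathsf D(F_U)+\delta_U.$$
Lemma 7 now gives $\mathsf I(F_U)\le C[\mathsf D(F_U)+\delta_U]$. Average over $U$. $\square$

### D.2 A Test Function from Optimal Transport

We write $W_2$ for the quadratic Wasserstein distance. The first inequality of the next lemma is the content of [18, Theorem 3.1].

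**Lemma 9.** *Let $\nu_0,\nu_1$ be laws on a Euclidean space with finite second moments, and let $W=W_2(\nu_0,\nu_1)$. There is a function $u$ with 2-Lipschitz gradient such that*
$$\int u\,d(\nu_1-\nu_0)\ge W^2/2,\qquad\|\nabla u\|_{L^2(\nu_0)}\le2W.$$

*Proof.* Let $(\zeta_0,\zeta_1)$ be an optimal coupling. There is a proper lower semicontinuous convex function $\varphi$ with $\zeta_0\in\partial\varphi(\zeta_1)$ almost surely [21, Theorem 5.10]. With $*$ denoting the convex conjugate, define
$$u(z)=\big(\varphi+\tfrac12|\cdot|^2\big)^*(2z)-|z|^2.$$
Then $\nabla u(z)=(2\Pi-\mathrm{Id})(2z)$, where $\Pi=(\mathrm{Id}+\partial\varphi)^{-1}$ is the proximal map. Monotonicity of $\partial\varphi$ makes $2\Pi-\mathrm{Id}$ 1-Lipschitz, so $\nabla u$ is 2-Lipschitz.

Put $\delta=\zeta_1-\zeta_0$. Since $\Pi(\zeta_0+\zeta_1)=\zeta_1$, the gradient of $u$ at the midpoint of $\zeta_0$ and $\zeta_1$ is $\delta$. Expanding around the midpoint gives
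$$u(\zeta_1)-u(\zeta_0)\ge|\delta|^2-2|\delta/2|^2=|\delta|^2/2,\qquad|\nabla u(\zeta_0)|\le2|\delta|.$$
Both claims follow by integration. $\square$

### D.3 From Local to Global Information

**Lemma 10.** *Let $F$ be square-integrable, let $0<v\le1$, and let $h\in\{1,\frac12,\frac14,\dots\}$. Define $J$ by $2^J=h^{-2}$. Then, with a universal constant $C$,*
$$\mathsf L(v,1)-\mathsf L(2v/3,1)\le\frac C{h^2}\sum_{j=0}^J2^{-j}\,\mathsf L(vh^2,4^jh^2).$$

*Proof.* It suffices to treat $v=1$. For general $v$, apply that case to $F(\sqrt{1-v}\,U+\sqrt v\,\cdot)$ and average over $U$. Put
$$\rho_j=4^jh^2,\qquad R_j=\mathsf L(h^2,\rho_j),\qquad S=h^{-2}\sum_{j=0}^J2^{-j}R_j.$$
The $R_j$ are nondecreasing, $\rho_J=h^{-2}$, and
$$R_0\le h^2S,\qquad R_J\le S,\qquad\sum_{j=0}^J\frac{R_j}{\sqrt{\rho_j}}=hS. \tag{7}$$

*Step 1: reduction to transport.* For $a\in[0,1]$, let $\nu_a$ be the law of $(F(\xi),b)$, where $\xi\sim\mathcal N(0,\mathrm{Id})$ and $b\sim\mathcal N(0,2\,\mathrm{Id})$ are jointly Gaussian with cross-covariance $a\,\mathrm{Id}$. Put $W=W_2(\nu_0,\nu_1)$, which is finite.

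Add independent standard Gaussian noise to both coordinates. This turns $\nu_1$ into the law of
$$(Y,B)=(F(\xi)+Z,\ \xi+\sqrt2\,Z'),$$
and turns $\nu_0$ into the product of its marginals. Convexity of the divergence along an optimal coupling gives $I(B;Y)\le W^2/2$. Given $B$, the vector $\xi$ has covariance $\frac23\mathrm{Id}$. By the chain rule,
$$\mathsf L(1,1)-\mathsf L(2/3,1)=I(B;Y)\le W^2/2.$$
It remains to prove $W^2\le CS$.

Take $u$ from Lemma 9. The random map $b\mapsto ab+\sqrt{2(1-a^2)}\,Z'$ sends $\nu_1$ to $\nu_a$ and preserves $\nu_0$. Applying it with the same $Z'$ to both sides of an optimal coupling shows that $W_2(\nu_a,\nu_0)\le W$. Since $\nabla u$ is 2-Lipschitz,
$$\|\nabla u\|_{L^2(\nu_a)}\le4W\qquad(0\le a\le1). \tag{8}$$
The Lipschitz bound also implies
$$|u(z')-u(z)|\le|\nabla u(z)|\,|z'-z|+|z'-z|^2, \tag{9}$$
$$|u(x,b)-u(x',b)-u(x,b')+u(x',b')|\le2\,|x-x'|\,|b-b'|. \tag{10}$$

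*Step 2: one increment of the covariance.* Fix $a\in\{0,h,\dots,1-h\}$. Since $a\le\sqrt{1-h^2}$, there are jointly Gaussian standard vectors $U,V$ with $\sqrt{1-h^2}\operatorname{Cov}(U,V)=a\,\mathrm{Id}$. Let $G,G'$ be further independent standard Gaussians, and set
$$X=F\big(\sqrt{1-h^2}\,U+hG\big).$$
Then $(X,V+G)\sim\nu_{a+h}$ and $(X,V+G')\sim\nu_a$. For square-integrable $\widetilde X$, define
$$\Delta(\widetilde X)=\mathbb Eu(\widetilde X,V+G)-\mathbb Eu(\widetilde X,V+G').$$
In particular, $\Delta(X)=\int u\,d(\nu_{a+h}-\nu_a)$.

Using fresh independent noises, define
$$Y_j=\sqrt{\rho_j}X+Z_j,\qquad X_j=\mathbb E[X\mid U,Y_j],\qquad e_j^2=\mathbb E|X-X_j|^2.$$
By (F2), applied conditionally on $U$,
$$e_j^2\le2R_j/\rho_j. \tag{11}$$

Let $\mathcal G_j=\sigma(U,V,Y_{j-1},Y_j)$, omitting $Y_{-1}$ when $j=0$. The vector $G$ is independent of $(U,V)$, and the observations are conditionally independent given $(U,V,G)$. Hence $I(G;\mathcal G_j)\le2R_j$.

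Talagrand's inequality [16] states that $W_2^2(\nu,\gamma)\le2D_{\rm KL}(\nu\|\gamma)$ for the standard Gaussian law $\gamma$. Apply it to the conditional law of $G$ given $\mathcal G_j$, choosing optimal couplings measurably [21, Corollary 5.22]. We obtain a standard Gaussian $G_j$, independent of $\mathcal G_j$, with
$$\mathbb E|G-G_j|^2\le4R_j. \tag{12}$$
Whenever $\widetilde X$ is $\mathcal G_j$-measurable, we may replace $G'$ by $G_j$ in $\Delta(\widetilde X)$.

*Step 3: chaining.* By (8), the $L^2$ norm of $\nabla u(X_0,V+G)$ is at most $4W+2e_0$. Using (9) and (12), and then (7) and (11),
$$|\Delta(X_0)|\le2(4W+2e_0)\sqrt{R_0}+4R_0\le Ch\,(W\sqrt S+S).$$

For $1\le j\le J$, both $X_{j-1}$ and $X_j$ are $\mathcal G_j$-measurable. By (10)–(12),
$$|\Delta(X_j)-\Delta(X_{j-1})|\le4(e_{j-1}+e_j)\sqrt{R_j}\le C\,\frac{R_j}{\sqrt{\rho_j}}.$$
By (7), these terms sum to at most $ChS$.

Finally, $e_J^2\le2h^2S$. Apply (9) at $(X,V+G)$ and at $(X,V+G')$, and use (8):
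$$|\Delta(X)-\Delta(X_J)|\le8We_J+2e_J^2\le Ch\,(W\sqrt S+S).$$

Altogether, $\int u\,d(\nu_{a+h}-\nu_a)\le Ch\,(W\sqrt S+S)$. Summing over the $1/h$ values of $a$ gives
$$W^2/2\le C(W\sqrt S+S),$$
and hence $W^2\le CS$. $\square$

### D.4 Proof of Theorem 3

*Gaussian coordinates.* For the Gaussian prior, put $\theta=\xi$. For the uniform prior, put $\theta_i=2\Phi(\xi_i)-1$, where $\Phi$ is the normal distribution function. Given the inputs, let
$$F(\xi)=\big(f_{\theta(\xi)}(x_t)\big)_{t\le n}.$$

The change of variables acts coordinatewise and has bounded derivatives. By the chain rule, a $j$-th derivative in $\xi$ is a sum over partitions of $\{1,\dots,j\}$. A partition with $l$ blocks contributes the entries of the $l$-th derivative in $\theta$, each appearing once and with a bounded multiplier. Hence (1) gives
$$\mathbb E\|\nabla^jF\|^2\le Cn\qquad(1\le j\le s), \tag{13}$$
where the expectation now includes the inputs. By the Gaussian Poincaré inequality, $F$ is square-integrable for almost every $x^n$.

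The Jacobian of the change of variables is a contraction, so it does not increase any singular value. The sum of the eigenvalues after the $k$-th is a concave function of a symmetric matrix, being a minimum of linear functions. Thus (2) gives
$$\mathbb E\sum_{i>k}\lambda_i(\nabla F^\top\nabla F)\le n\tau. \tag{14}$$

From now on, $\mathsf L$ is also averaged over the inputs, so that $\mathsf L(1,1)=n\bar{\mathcal R}^o_n$. Inequality (6) and Lemmas 8 and 10 are linear, and remain valid after this averaging.

*The local estimate.* Put $\ell=\log(en/k)\ge1$. Use concavity of the logarithm for the first $k$ eigenvalues, and $\log(1+x)\le x$ for the others. By (13) and (14),
$$\mathbb E\,\mathsf D(\sqrt{\rho t}\,F)\le k\log(1+C\rho tn/k)+\rho t\,n\tau.$$
Lemma 8 therefore gives, for $t\le1$ and $\rho\le4n/k$,
$$\mathsf L(t,\rho)\le C\big[k\ell+\rho t\,n\tau+\rho t^sn\big]. \tag{15}$$

*One scale.* Fix $v\in(0,1]$. Let $h$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ with $nv^sh^{2s+2}\le k$. Then
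$$h^{-2}\le\max\Big\{1,\ 4(nv^s/k)^{1/(s+1)}\Big\}\le4n/k. \tag{16}$$
Let $2^J=h^{-2}$. For $0\le j\le J$ we have $4^jh^2\le h^{-2}\le4n/k$. Apply (6) with $M=2^j$, followed by (15):
$$\begin{aligned}2^{-j}\,\mathsf L(vh^2,4^jh^2)&\le\mathsf L(2^{-j}vh^2,4^jh^2)\\&\le C\big[k\ell+2^jh^4v\,n\tau+2^{(2-s)j}nv^sh^{2s+2}\big]\\&\le C\big[k\ell+2^jh^4v\,n\tau\big].\end{aligned}$$
The last line uses $s\ge2$. Since $J+1\le C\ell$ and $\sum_{j\le J}2^j\le2h^{-2}$, Lemma 10 and (16) give
$$\mathsf L(v,1)-\mathsf L(2v/3,1)\le C\Big[k\ell^2\Big(1+(nv^s/k)^{1/(s+1)}\Big)+v\,n\tau\Big]. \tag{17}$$

*All scales.* Let $v_i=(2/3)^i$, and let $i_0$ be the first index with $v_{i_0}\le k/n$. Then $i_0\le C\ell$. By (F1), the Poincaré inequality and (13),
$$\mathsf L(v_{i_0},1)\le Cv_{i_0}n\le Ck.$$
Summing (17) over $i<i_0$ yields
$$n\bar{\mathcal R}_n^o\le C\Big[k\ell^3+k\ell^2(n/k)^{1/(s+1)}+n\tau\Big].$$
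Since $\ell\le C(n/k)^{1/(s+1)}$, the second term absorbs the first. Dividing by $n$ proves the theorem. $\square$
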